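\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}

\newcommand{\mi}{\mathbin{\Box_{\rightarrow}^{\min}}}
\newcommand{\mt}{\mathbin{\Box_{T}^{\max}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Act}{\mathcal{A}}

\title{Learning to control in polynomial time with inconsistent systems of
$\min\rightarrow$ fuzzy relational equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider systems of $\min-\rightarrow$ fuzzy relational equations
$\Gamma\mi x=\beta$ whose second member is never observed: it lists the expected
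future costs of a policy $\pi$ in an unknown finite Markov decision process with
$H$ stages and total cost in $[0,1]$. Each stage has a system with $n$ unknowns,
the coefficients of the matrices have $p$ bits, and $\rightarrow$ is the residual
implicator of any left-continuous t-norm. Let $J(\pi)$ be the expected cost of
$\pi$ and $\nabla(\pi)$ the largest Chebyshev distance of its systems. For
$0<\eta\leq1$, we give a learner whose average cost over $M$ episodes is, with
high probability, at most
\[
\min_\pi\,\bigl[J(\pi)+(2+\eta)H\,\nabla(\pi)\bigr]
+\widetilde O\Bigl(\sqrt{n^3H^4p/(\eta M)}\Bigr).
\]
Nothing is assumed about the transition probabilities, and $\nabla(\pi)$ need not
be known. Counting an evaluation of the t-norm or of its implicator as one
operation, the running time is polynomial in $n,H,p,M$ and the number of actions,
and does not depend on the number of states. This covers the discontinuous
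G\"odel implication, for which a single unknown can produce exponentially many
well-separated second members. Finally, we show that the constant $2$ cannot be
lowered, and that with the $\max-T$ composition exponentially many episodes may
be needed to minimize costs, even when the systems are consistent.
\end{abstract}

\section{Introduction}

The theory of fuzzy relational equations goes back to Sanchez \cite{sanchez}, who
treated the $\max-\min$ composition. Consistency criteria for the $\max-T$ and
$\min-\rightarrow$ compositions came later, see \cite{miyakoshi}. Systems built
from data seldom meet these criteria. Baaj measured the defect by the Chebyshev
distance from the second member to the set of consistent second members, first
for $\max-\min$ systems \cite{baajmaxmin} and then for $\min-\rightarrow$ systems
\cite{baaj}. In \cite{baaj}, this distance $\nabla$ is computed for the G\"odel,
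Goguen and \L ukasiewicz implications, and it is shown that for the first one the
infimum may not be attained. The learning of weights for the $\min-\rightarrow$
composition is left there as a perspective.

These results take the second member as given. When fuzzy rules are used to
control an unknown process \cite{jouffe}, it is not given. There is one equation
for each pair formed by a state and an action, so there are far too many
equations to list. The second member is an expected future cost, which depends on
decisions that the learner has yet to discover. The question is then whether a
small Chebyshev distance is, by itself, enough to learn a good controller
efficiently.

For ordinary linear systems, the answer is no. Even if the optimal expected costs
are exactly linear in $n$ known features, $\min(e^{\Omega(n)},\Omega(2^H))$
observations may be needed for $H$ stages \cite{weisz}; see also \cite{du}. With a
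bounded number of actions, there is no polynomial-time learner unless
$\mathrm{NP}=\mathrm{RP}$ \cite{kane}. General positive results therefore usually
restrict the process, for instance to be deterministic \cite{wen} or of low
Bellman rank \cite{jiang}. The algorithm of \cite{jiang} searches over all the
stages jointly, and this search is NP-hard \cite{dann}. The work closest to ours
is that of Dong, Van Roy and Zhou \cite{dong}. They give an efficient learner for
arbitrary transitions when the optimal expected costs are constant, up to a known
error, on the cells of a known partition. This corresponds to matrices whose rows
are unit vectors (Example \ref{ex:systems}). Lipschitz costs are handled in
\cite{song}, with bounds polynomial in a covering number. Max-plus approximations,
which are close to the \L ukasiewicz case, are used in \cite{liu} in a convergent
iteration on a fixed data set, where no exploration is involved.

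In this article, we show that for $\min-\rightarrow$ systems the answer is yes.
Let the t-norm be left-continuous, let the coefficients of the matrices have $p$
bits, and let the total cost of an episode lie in $[0,1]$. Our main result
(Theorem \ref{th:main}) is a learner which makes polynomially many arithmetic
operations and evaluations of the t-norm and its implicator. With high
probability, its average cost over $M$ episodes is at most
\[
J(\pi)+(2+\eta)H\,\nabla(\pi)+\widetilde O\Bigl(\sqrt{n^3H^4p/(\eta M)}\Bigr).
\]
Here $\pi$ is any policy, $J(\pi)$ is its expected cost, $\nabla(\pi)$ is the
largest Chebyshev distance of its $H$ systems, $0<\eta\leq 1$, and $\widetilde O$
hides logarithmic factors. The learner knows neither $\pi$ nor $\nabla(\pi)$, and
a Chebyshev approximation need not exist. For the Goguen implication $p$ can be
replaced by $\ln p$, and for the \L ukasiewicz implication it disappears. The
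constant $2$ is optimal (Proposition \ref{prop:two}). When the initial states are
chosen by an adversary, the dependence on $p$ and on $\ln p$ is needed for the
G\"odel and Goguen implications, respectively (Proposition \ref{prop:bits}).
Although the $\max-T$ and $\min-\rightarrow$ compositions have parallel theories
when the second member is known, no such result holds for $\max-T$ systems of
expected costs (Proposition \ref{prop:maxT}).

The main difficulty is the running time. For the G\"odel implication, each unknown
has exponentially many essentially different values, so they cannot be tried in
increasing order. Bisection does not apply directly either, because a value that
is too large at one stage falsifies the evidence at all the earlier stages. Our
learner raises the unknowns by large steps and accepts that some will overshoot.
When the costs reveal that this has happened, it cannot tell which unknown is at
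fault. It can, however, name a small set of values for each unknown, so that at
least one of these sets contains the right value (Lemma \ref{lem:key}). This is
the information needed by the reweighting method of Littlestone
\cite{littlestone} and Clarkson \cite{clarkson}, and it allows the unknowns to be
treated separately. The argument applies to minima of arbitrary finite families
of bounded breadth (Theorem \ref{th:general}). Two other ingredients are standard:
optimistic estimates that are revised only after enough evidence has accumulated
\cite{strehl}, and the telescoping of residuals along an episode \cite{jiang}.

We proceed in the following order. (Section \ref{sec:background}) recalls the
Chebyshev distance and states the learning problem. (Section \ref{sec:general})
constructs the learner for general families. (Section \ref{sec:minimp}) applies it
to $\min-\rightarrow$ systems, and (Section \ref{sec:limits}) contains the lower
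bounds. We end with some open questions.

\section{Background}\label{sec:background}

In this section, we fix the notations, mostly following \cite{baaj}, and we
attach systems of fuzzy relational equations to a decision process.

\subsection{T-norms and residual implicators}

Let $T$ be a left-continuous t-norm \cite{klement}. Its residual implicator
$\rightarrow$ is characterized by
\begin{equation}\label{eq:adj}
T(\gamma,y)\leq x\quad\Longleftrightarrow\quad y\leq(\gamma\rightarrow x)
\qquad(\gamma,x,y\in[0,1]).
\end{equation}
The map $x\mapsto(\gamma\rightarrow x)$ is non-decreasing, and we have
$(1\rightarrow x)=x$ and $(\gamma\rightarrow x)=1$ for $\gamma\leq x$. For
$\gamma>x$, the G\"odel, Goguen and \L ukasiewicz implications take the values
\[
\gamma\rightarrow_G x=x,\qquad \gamma\rightarrow_{GG}x=x/\gamma,\qquad
\gamma\rightarrow_L x=1-\gamma+x.
\]

\subsection{Chebyshev distance of a $\min-\rightarrow$ system}

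Let $Z$ be a finite set and $\Gamma=[\gamma_{zi}]\in[0,1]^{Z\times n}$. We
identify vectors indexed by $Z$ with functions on $Z$, and $\Vert\cdot\Vert$ is
the $L_\infty$ norm. For $x\in[0,1]^n$, we put
\[
(\Gamma\mi x)(z)=\min_{1\leq i\leq n}(\gamma_{zi}\rightarrow x_i),\qquad
(\Gamma\mt x)(z)=\max_{1\leq i\leq n}T(\gamma_{zi},x_i).
\]
The Chebyshev distance of the system $\Gamma\mi x=\beta$ is
\[
\nabla(\Gamma,\beta)=\inf_{x\in[0,1]^n}\Vert\beta-\Gamma\mi x\Vert .
\]

\subsection{Systems associated to a decision process}

A \emph{process} has finite sets of states $S_1,\dots,S_H$, a terminal state
$s_{H+1}$ and a finite set of actions $\Act$. We put $Z_h=S_h\times\Act$. An
\emph{episode} starts from a state $s_1\in S_1$. At stage $h$, the learner sees
$s_h$ and chooses an action $a_h$. A cost $c_h\geq0$ and the next state $s_{h+1}$
are then drawn from an unknown law which depends only on $z_h=(s_h,a_h)$, and are
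shown to the learner. We normalize the costs by assuming that
$c_h+\dots+c_H\leq1$ almost surely, from every pair $z_h$ and for all later
actions.

The state $s_1$ is drawn from a law in an unknown finite set $\mathcal P$ of
\emph{initial laws}. Before each episode, this law is chosen by an adversary who
knows the past. The usual model is the case of a single initial law.

A \emph{policy} $\pi$ assigns an action to each state. For $z\in Z_h$, let
$Q^\pi_h(z)$ be the expectation of $c_h+\dots+c_H$ when $z_h=z$ and $\pi$ is
followed afterwards. We put
\[
V^\pi_h(s)=Q^\pi_h(s,\pi(s)),\qquad V^\pi_{H+1}=0,\qquad
J(\pi)=\max_{\mu\in\mathcal P}\ \Ex_{s\sim\mu}V_1^\pi(s).
\]
We denote by $\pi^*$ a policy which minimizes all the $V_h^\pi(s)$. The learner
plays $M$ episodes, and $C_t\in[0,1]$ is the total cost of episode $t$.

Each stage has a matrix $\Gamma_h\in[0,1]^{Z_h\times n}$. Its coefficient
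$(z,i)$ is the degree to which $z$ satisfies the premise of the $i$-th rule. The
learner can read the rows $(s,a)$ of $\Gamma_h$ when it visits $s$.

\begin{definition}
The systems associated to a policy $\pi$ are $\Gamma_h\mi x_h=Q^\pi_h$ for
$1\leq h\leq H$. Their Chebyshev distance is
$\nabla(\pi)=\max_{h}\nabla(\Gamma_h,Q_h^\pi)$. The \emph{controller} with weight
vectors $x_1,\dots,x_H$ is the policy which, in a state $s\in S_h$, chooses the
first action $a$ minimizing $(\Gamma_h\mi x_h)(s,a)$.
\end{definition}

\begin{example}\label{ex:systems}
If each row of $\Gamma_h$ is a unit vector, then the vectors $\Gamma_h\mi x$ are
the functions that are constant on the cells of a partition of $Z_h$, as in
\cite{dong}. Now take the G\"odel implication and a single column containing all
the multiples of $2^{-p}$. If $x<x'\leq1/2$ are two such multiples, then
$x'\rightarrow_G x=x$ and $x'\rightarrow_G x'=1$. Thus one unknown produces more
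than $2^{p-1}$ consistent second members at mutual distances greater than $1/2$.
\end{example}

\section{General results on learning with a minimum of finite families}
\label{sec:general}

In this section, the functions $z\mapsto(\gamma_{zi}\rightarrow x_i)$ are replaced
by arbitrary finite families. The learner has three nested parts. An \emph{epoch}
raises estimates of the expected costs. A \emph{trial} is a sequence of epochs
that tests a target cost. An outer search adjusts the target.

\subsection{Weighted families}

The following notion is a one-sided variant of the star number \cite{hanneke}.

\begin{definition}
The \emph{breadth} of a finite family $F$ of functions on $Z$ is the largest $k$
for which there are $f_1,\dots,f_k\in F$ and $z_1,\dots,z_k\in Z$ with
$f_j(z_j)<f_l(z_j)$ for all $l\neq j$. A \emph{chain} is a family indexed so that
$f_1\leq f_2\leq\cdots$ pointwise. A chain has breadth $1$.
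\end{definition}

Families are indexed, and members with different indices are treated as
different. For positive weights $w(f)$, we write $w(D)=\sum_{f\in D}w(f)$.

\begin{lemma}\label{lem:breadth}
Let $F$ have breadth at most $d$, let $D\subseteq F$ and $\theta>0$. Suppose that
each $f\in D$ has a point $z_f$ such that the set
$O(f)=\{g\in D\mid g(z_f)\leq f(z_f)\}$ has weight less than $\theta$. Then
$w(D)\leq2d\theta$.
\end{lemma}

\begin{proof}
For a non-empty $D'\subseteq D$ and $f\in D'$, put
$I(f)=\{g\in D'\mid f\in O(g)\}$. We have
\[
\sum_{f\in D'}w(f)\,w(I(f))=\sum_{g\in D'}w(g)\,w(O(g)\cap D')<\theta\,w(D'),
\]
so some $f\in D'$ satisfies $w(I(f))<\theta$. We select this $f$ and remove from
$D'$ the set $O(f)\cup I(f)$, which contains $f$ and has weight less than
$2\theta$. Starting from $D'=D$, we repeat this until nothing is left. Two
different selected members $f,g$ satisfy $g\notin O(f)$, that is,
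$f(z_f)<g(z_f)$. So there are at most $d$ steps.
\end{proof}

\begin{notation}
A \emph{block} is a pair $b=(h,i)$ with $1\leq h\leq H$ and $1\leq i\leq n$. There
are $N=nH$ blocks. Each block has a non-empty family $F_b$ of functions
$Z_h\to[0,1]$, of breadth at most $d$ and with at most $K$ members, where
$K\geq2$. For a policy $\pi$, we put
\begin{equation}\label{eq:rho}
\rho(\pi)=\min_{(f_b)\in\prod_bF_b}\ \max_{1\leq h\leq H}\
\bigl\Vert Q_h^\pi-\min_{1\leq i\leq n}f_{(h,i)}\bigr\Vert .
\end{equation}
We fix $\delta,\eta\in(0,1]$ and a number $\tau\in(0,1]$ to be chosen later, and
we put
\[
\Lambda=\Bigl\lceil\ln\frac{2NM^2}{\delta}\Bigr\rceil,\qquad
B=\frac\Lambda\tau,\qquad \kappa=\frac1{4dN},\qquad U=13dN^2B,\qquad
E=\lceil6N\ln K\rceil .
\]
\end{notation}

For each block $b=(h,i)$, the learner keeps positive integer weights $w_b(f)$,
with total $W_b=w_b(F_b)$, and a set $L_b\subseteq F_b$ of \emph{live} members. The
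block is \emph{exhausted} if $w_b(L_b)<\kappa W_b$. Suppose it is not, and let
$z\in Z_h$. We list the live members by non-decreasing value at $z$, breaking ties
by index. Let $A_b(z)$ be the shortest initial segment of this list with weight at
least $\kappa W_b$, and let $u_b(z)$ be the value at $z$ of its last member. Then
\begin{equation}\label{eq:quantile}
f(z)\leq u_b(z)\ \text{ for } f\in A_b(z),\qquad\quad
w_b\bigl(\{f\in L_b\mid f(z)<u_b(z)\}\bigr)<\kappa W_b .
\end{equation}
The estimate of the expected costs at stage $h$ is $u_h=\min_iu_{(h,i)}$.

\subsection{Study of an epoch}

An epoch has a \emph{target} $v\geq0$ and a \emph{tolerance} $\rho\geq0$. We put
$\sigma_h=2\rho$ for $h<H$ and $\sigma_H=\rho$. At the start of the epoch, every
member of every family is live and unmarked, and has a \emph{counter} equal to $0$.
The following steps are then repeated. The sets $A_b$ and the functions $u_b$ that
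they use are those in force at the beginning of the episode.
\begin{enumerate}
\item Play one episode, choosing in $s_h$ the first action that minimizes
$u_h(s_h,\cdot)$.
\item For each block $b=(h,i)$, mark the live members $f$ such that
$f(s_h,a)<u_b(s_h,a)$ for some $a\in\Act$.
\item For each $h$, compute the residual
\[
e_h=c_h+u_{h+1}(z_{h+1})-u_h(z_h),\qquad\text{where }u_{H+1}(z_{H+1})=0.
\]
\emph{Charge} the first block $b=(h,i)$ with $u_b(z_h)=u_h(z_h)$, which means: add
\begin{equation}\label{eq:charge}
\frac{\kappa W_b}{w_b(A_b(z_h))}\,(e_h-\sigma_h-\tau)
\end{equation}
to the counter of each $f\in A_b(z_h)$. Members whose counter now exceeds $B$ cease
to be live.
\item End the epoch if some block is exhausted, or if $\sum_t(C_t-v)>U$, the sum
being over the episodes of this epoch.
\end{enumerate}
The weights change only when the epoch ends. At that moment, the learner chooses
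for each block a set $D_b\subseteq L_b$ such that
\begin{equation}\label{eq:Db}
\begin{gathered}
D_b\text{ contains all the marked live members},\\
D_b=L_b\text{ if $b$ is exhausted},\qquad w_b(D_b)\leq\frac{W_b}{2N},
\end{gathered}
\end{equation}
and doubles the weight of each member of $D_b$.

\begin{lemma}\label{lem:Db}
The conditions (\ref{eq:Db}) are met by taking $D_b=L_b$ for an exhausted block,
and the set of marked live members for any other block.
\end{lemma}

\begin{proof}
The first case follows from $\kappa\leq1/(2N)$. In the second case, let $f\in D_b$
and let $z_f$ be a pair at which $f$ was marked. All the members of $D_b$ were
live at that time, and $f(z_f)<u_b(z_f)$. By (\ref{eq:quantile}), those with
$g(z_f)\leq f(z_f)$ have total weight less than $\kappa W_b$. (Lemma
\ref{lem:breadth}) gives $w_b(D_b)\leq2d\kappa W_b=W_b/(2N)$.
\end{proof}

From now on, a superscript $t$ refers to episode $t$. The next bound holds for
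every outcome of the random draws.

\begin{lemma}\label{lem:account}
The first $\ell$ episodes of an epoch satisfy
\[
\sum_tC_t\leq\sum_tu_1^t(z_1^t)+\ell\bigl((2H-1)\rho+H\tau\bigr)+12dN^2B .
\]
\end{lemma}

\begin{proof}
The fraction in (\ref{eq:charge}) lies in $(0,1]$, and $e_h\leq2$. Only live
members are charged, and $B\geq1$, so no counter exceeds $B+2\leq3B$. A charge of
$b=(h,i)$ changes the $w_b$-weighted sum of the counters of $F_b$ by exactly
$\kappa W_b(e_h-\sigma_h-\tau)$. Hence
\[
\sum_{t:\ b\text{ is charged}}(e_h^t-\sigma_h-\tau)\leq\frac{3B}\kappa=12dNB .
\]
Exactly one block is charged at each stage of each episode. Summing over the $N$
blocks, we get $\sum_t\sum_h(e_h^t-\sigma_h-\tau)\leq12dN^2B$. It remains to use
$\sum_he_h^t=C_t-u_1^t(z_1^t)$ and $\sum_h\sigma_h=(2H-1)\rho$.
\end{proof}

For the analysis, we fix a policy $\pi$ and members $f_b^*$ which attain the minimum
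in (\ref{eq:rho}). We put
\[
\xi_0^t=V_1^\pi(s_1^t)-J(\pi),\qquad
\xi_h^t=c_h^t+V_{h+1}^\pi(s_{h+1}^t)-Q_h^\pi(z_h^t)\quad(1\leq h\leq H).
\]
For $b=(h,i)$, let $\varphi_b^t$ be the fraction in (\ref{eq:charge}) if $b$ is
charged in episode $t$ and $f_b^*\in A_b(z_h^t)$, and let $\varphi_b^t=0$
otherwise. Let $\Omega$ be the event that, for all $1\leq t_1\leq t_2\leq M$ and all
blocks $b=(h,i)$,
\begin{equation}\label{eq:Omega}
\sum_{t=t_1}^{t_2}(\xi_0^t-\tau)\leq B\qquad\text{and}\qquad
\sum_{t=t_1}^{t_2}\varphi_b^t\,(\xi_h^t-\tau)\leq B .
\end{equation}

\begin{lemma}\label{lem:Omega}
The event $\Omega$ has probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We condition on the history up to the choice of $z_h^t$. Then
$\varphi=\varphi_b^t\in[0,1]$ is fixed and $\xi_h^t$ has mean $0$. Moreover
$\xi_h^t$ lies in an interval of length $1$, because
$c_h^t+V_{h+1}^\pi(s_{h+1}^t)\in[0,1]$ by the normalization of the costs.
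Hoeffding's lemma \cite{hoeffding} states that $\Ex\,e^{\alpha\xi}\leq
e^{\alpha^2/8}$ for $\alpha\geq0$ whenever $\xi$ has mean at most $0$ and lies in an
interval of length $1$. With $\alpha=8\tau\varphi$, the conditional expectation of
$\exp(8\tau\varphi(\xi_h^t-\tau))$ is thus at most
$\exp(8\tau^2\varphi^2-8\tau^2\varphi)\leq1$. The same holds for $\xi_0^t$ with
$\varphi=1$, conditionally on the history up to the choice of the initial law.

By successive conditioning and Markov's inequality, each inequality in
(\ref{eq:Omega}) fails with probability at most $e^{-8\tau B}\leq e^{-\Lambda}$.
There are at most $2NM^2$ of them.
\end{proof}

We can now prove the key result. The marking of some $f_b^*$ may cause the right
members of earlier stages to be discarded, but it has no such effect at its own
stage or at later ones.

\begin{lemma}\label{lem:key}
Suppose that $\Omega$ holds, and that an epoch with
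\begin{equation}\label{eq:good}
\rho\geq\rho(\pi)\qquad\text{and}\qquad v\geq J(\pi)+2H\rho+(H+1)\tau
\end{equation}
ends in step 4. Then $f_b^*\in D_b$ for at least one block $b$.
\end{lemma}

\begin{proof}
Assume that $f_b^*\notin D_b$ for every $b$. We call the stage $h$ \emph{clean} if
all the $f^*_{(h,i)}$ are live and unmarked at the end of the epoch, and hence
throughout it. If $h$ is clean, step 2 shows that
$u^t_{(h,i)}(s_h^t,a)\leq f^*_{(h,i)}(s_h^t,a)$ for all $i$, all $a$ and all the
episodes $t$ of the epoch. As the action played minimizes $u_h^t(s_h^t,\cdot)$, we
obtain
\begin{equation}\label{eq:optimism}
u_h^t(z_h^t)\leq\min_if^*_{(h,i)}\bigl(s_h^t,\pi(s_h^t)\bigr)\leq V_h^\pi(s_h^t)+\rho .
\end{equation}

Let us prove by descending induction that every stage is clean. Suppose that $h=H$
or that $h+1$ is clean, and let $b=(h,i)$. If $\varphi_b^t>0$, then $b$ is charged
and $f_b^*\in A_b(z_h^t)$, so (\ref{eq:quantile}) gives
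\[
u_h^t(z_h^t)=u_b^t(z_h^t)\geq f_b^*(z_h^t)\geq\min_{i'}f^*_{(h,i')}(z_h^t)
\geq Q_h^\pi(z_h^t)-\rho .
\]
Together with (\ref{eq:optimism}) at stage $h+1$ when $h<H$, this yields
$e_h^t-\sigma_h\leq\xi_h^t$. At any time, the counter of $f_b^*$ is therefore at
most the sum of $\varphi_b^t(\xi_h^t-\tau)$ over the episodes of the epoch played so
far. By (\ref{eq:Omega}) it never exceeds $B$, so $f_b^*$ stays live. Since
$f_b^*\notin D_b$, it follows from (\ref{eq:Db}) that $f_b^*$ is unmarked and that
$b$ is not exhausted. This completes the induction.

No block is exhausted, so the epoch ended because $\sum_t(C_t-v)>U$. Let $\ell$ be
its length. From (\ref{eq:optimism}) at stage $1$ and (\ref{eq:Omega}), we get
$\sum_tu_1^t(z_1^t)\leq\ell(J(\pi)+\rho+\tau)+B$. By (Lemma \ref{lem:account}),
\[
\sum_tC_t\leq\ell\bigl(J(\pi)+2H\rho+(H+1)\tau\bigr)+B+12dN^2B\leq\ell v+U,
\]
which is a contradiction.
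\end{proof}

\subsection{Trial of a target}

\begin{notation}
We put
\[
\mathcal R=\Bigl\{\frac{(1+\eta/2)^j}{2HM}\ \Bigm|\ 0\leq j\leq
\Bigl\lceil\frac{3\ln M}\eta\Bigr\rceil\Bigr\},\qquad
R=\bigl\lceil\,|\mathcal R|\,E\,(U+1)\bigr\rceil .
\]
\end{notation}

The \emph{trial} of a target $v$ goes through the tolerances $\rho\in\mathcal R$ in
turn. For each of them, it sets all the weights to $1$ and runs $E$ successive
epochs with parameters $v$ and $\rho$. If all these $|\mathcal R|E$ epochs end, the
trial \emph{rejects} $v$.

\begin{proposition}\label{prop:trial}\mbox{}
\begin{enumerate}
\item At any time, the episodes played in the trial of $v$ satisfy
$\sum_t(C_t-v)\leq R$.
\item If $\Omega$ holds and (\ref{eq:good}) is satisfied for some
$\rho\in\mathcal R$, then the trial does not reject $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $C_t-v\leq1$, step 4 keeps the contribution of each epoch at most $U+1$. This
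gives the first statement.

For the second one, suppose that the $E$ epochs with this tolerance $\rho$ all end.
By (Lemma \ref{lem:key}), each of them multiplies $\prod_bw_b(f_b^*)$ by at least
$2$. By (\ref{eq:Db}), each of them multiplies every $W_b$ by at most $1+1/(2N)$.
After the last one,
\[
2^E\leq\prod_bw_b(f_b^*)\leq\prod_bW_b\leq K^N\Bigl(1+\frac1{2N}\Bigr)^{NE}
\leq K^Ne^{E/2}.
\]
As $\ln2-1/2>1/6$, this contradicts $E\geq6N\ln K$.
\end{proof}

\subsection{Search for the target}

The learner keeps a number $\lambda$ and an integer \emph{level} $k$, both initially
$0$. It starts a new trial of the target $\lambda+2^{-k}$ and lets it run for at most
$2^kR$ episodes.
\begin{itemize}
\item If the trial rejects within this time, $\lambda$ is replaced by
$\lambda+2^{-k}$ and then $k$ by $\max(k-1,0)$.
\item Otherwise we say that the trial \emph{accepts}, and $k$ is replaced by $k+1$.
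\end{itemize}
This is repeated until $M$ episodes have been played.

\begin{lemma}\label{lem:search}
Let $v^*\in[0,1]$, and suppose that no target $v\geq v^*$ is rejected. Then
\[
\sum_{t=1}^M(C_t-v^*)\leq13R\log_2(2M).
\]
\end{lemma}

\begin{proof}
The number $g=v^*-\lambda$ never increases, and it stays non-negative because
rejected targets are smaller than $v^*$. By (Proposition \ref{prop:trial}), a trial
of length $\ell\leq2^kR$ at level $k$ contributes at most $\ell(2^{-k}-g)+R$ to the
sum, where $g$ is taken at the start of the trial. This is always at most $2R$, and
we use that bound for the last trial. Among the others, a rejecting trial
contributes at most $R$, and an accepting trial at most $(2-2^kg)R$.

At level $0$ the target is at least $1\geq v^*$, so it is not rejected. Each
rejection thus lowers the level by one, and there are no more rejections than
acceptances. Hence
\[
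\sum_{t=1}^M(C_t-v^*)\leq2R+R\sum_{\text{accepting trials}}(3-2^kg).
\]
Between two acceptances at the same level $k$, there is a rejection at level $k+1$,
which lowers $2^kg$ by $1/2$. Read backwards in time, the values of $2^kg$ at the
acceptances of level $k$ are therefore at least $0,\frac12,1,\frac32,\dots$, and
this level contributes at most $3+\frac52+\dots+\frac12=\frac{21}2$ to the last sum.
An acceptance requires $2^k\leq M$, so at most $\log_2(2M)$ levels occur.
\end{proof}

We count as one \emph{operation} an arithmetic operation (including the integer
part), a comparison, or an evaluation of a member of $F_b$, given by its index, at a
pair $(s,a)$ with $s$ a visited state. The parameters $\Lambda$, $E$, $\tau$ and $R$
are computed beforehand.

\begin{theorem}\label{th:general}
Let the families $F_b$ have breadth at most $d$ and at most $K\geq 2$ members. There
is an absolute constant $c_0$ and a choice of $\tau$, depending only on
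$n,H,d,K,M,\eta,\delta$, with the following property. For every process and every
policy $\pi$, with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\frac1M\sum_{t=1}^MC_t\leq J(\pi)+(2+\eta)H\rho(\pi)
+c_0\sqrt{\frac{d\,n^3H^4\Lambda^3\ln K}{\eta M}} .
\end{equation}
The learner uses $O(nH|\Act|K\log K)$ operations per episode.
\end{theorem}

\begin{proof}
Put $\Phi=dN^3\Lambda^3(\ln K)/\eta$, so that the last term of (\ref{eq:general}) is
$c_0\sqrt{H\Phi/M}$. Let $\tau$ be the largest power of $2$ not exceeding
$\min(1,\sqrt{\Phi/(HM)})$. We may assume that $\Phi\leq HM$ and $2H\rho(\pi)\leq1$,
since otherwise the right side of (\ref{eq:general}) is at least $1$ for $c_0\geq1$.

As $\ln(1+\eta/2)\geq\eta/3$, the largest element of $\mathcal R$ is at least
$1/(2H)$. Let $\rho$ be the smallest element of $\mathcal R$ with
$\rho\geq\rho(\pi)$. Then $2H\rho\leq(2+\eta)H\rho(\pi)+1/M$. Put
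$v^*=J(\pi)+2H\rho+(H+1)\tau$. On $\Omega$, we have
\[
\sum_{t=1}^MC_t\leq Mv^*+13R\log_2(2M).
\]
Indeed, this is clear if $v^*>1$, and otherwise it follows from (Proposition
\ref{prop:trial}) and (Lemma \ref{lem:search}). Now $|\mathcal R|=O(\Lambda/\eta)$,
$E=O(N\ln K)$, $U+1=O(dN^2\Lambda/\tau)$ and $\log_2(2M)=O(\Lambda)$, so
$R\log_2(2M)=O(\Phi/\tau)$. We deduce
\[
\sum_{t=1}^MC_t-M\bigl(J(\pi)+(2+\eta)H\rho(\pi)\bigr)
\leq1+(H+1)\tau M+O(\Phi/\tau)=O\bigl(\sqrt{H\Phi M}\bigr),
\]
and (Lemma \ref{lem:Omega}) gives the probability.

In an episode, it suffices to evaluate and sort each family at the $|\Act|$ pairs
$(s_h,a)$. The updates, with the sets $D_b$ of (Lemma \ref{lem:Db}), take $O(K)$
further operations per block.
\end{proof}

The learner thus never searches the product $\prod_bF_b$, which may have $K^{nH}$
elements. For chains, it does not even have to list the individual families.

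\begin{proposition}\label{prop:chain}
If every $F_b$ is a chain, the learner of (Theorem \ref{th:general}), with $d=1$, can
be run with $O(nH(|\Act|+M))$ operations per episode. The weights and their sums are
integers not exceeding $K2^M$, and in each episode every $u_b$ is a member of $F_b$.
\end{proposition}

\begin{proof}
For every $z$, the list that defines $A_b(z)$ is in the order of the indices. So
$A_b(z)$ does not depend on $z$. It consists of the live members of index at most
$j_b$, where $j_b$ is the first index at which the cumulated live weight reaches
$\kappa W_b$, and $u_b$ is the member of index $j_b$.

During an epoch the weights are fixed and $L_b$ shrinks, so $j_b$ does not decrease.
A member can be marked only when its index is smaller than $j_b$. At the end of the
epoch, if $b$ is not exhausted, we recompute $j_b$ and take for $D_b$ the live
members of index smaller than $j_b$. This set contains the marked live members and has
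weight less than $\kappa W_b$. So (\ref{eq:Db}) holds, and the marks need not be
recorded.

We store a partition of the indices into intervals on which the weight, the counter
and the property of being live are constant. The index $j_b$ is found by one pass
through the intervals and one division. A charge or a doubling cuts at most one
interval and then modifies whole intervals. Every epoch contains an episode, so there
are at most $M$ doublings and at most $2M+1$ intervals per block. Finally, choosing an
action takes $O(n|\Act|)$ operations.
\end{proof}

\begin{example}
Take $N=d=1$, so that $\kappa=1/4$, and a chain $f_1\leq\dots\leq f_{16}$ with unit
weights. The first estimate is $f_4$, and $f_1,\dots,f_4$ are charged together. If
their counters exceed $B$, the estimate jumps to $f_8$. If the epoch then ends because
the costs are too high, we get $D_b=\{f_5,f_6,f_7\}$. These members were jumped over
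without any evidence against them, and their weights are doubled.
\end{example}

\section{Learning with systems based on $\min-\rightarrow$ composition}
\label{sec:minimp}

In this section, we reduce $\min-\rightarrow$ systems to chains. The implicator may be
discontinuous, so the unknowns cannot be rounded to an arbitrary fine grid. We round
them through the t-norm instead.

\begin{notation}
We put $q=2HM$. A \emph{scale} is a finite non-decreasing list $X$ of numbers of
$[0,1]$, starting with $0$, such that
\begin{equation}\label{eq:scale}
(\gamma\rightarrow x)-\frac1q\leq(\gamma\rightarrow x^-)
\end{equation}
for every coefficient $\gamma$ of the matrices $\Gamma_h$ and every $x\in[0,1]$. Here
$x^-$ is the largest element of $X$ not exceeding $x$.
\end{notation}

\begin{lemma}\label{lem:scale}
Let $p\geq1$ be an integer. The following lists, once sorted, are scales.
\begin{enumerate}
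\item For any left-continuous t-norm, if the coefficients are multiples of $2^{-p}$:
the numbers $T(j2^{-p},k/q)$, for $0\leq j\leq2^p$ and $0\leq k\leq q$.
\item For the Goguen implication, if the non-zero coefficients are at least $2^{-p}$:
the number $0$ and the numbers $(1-1/q)^j$, for $0\leq j\leq\lceil q\ln(q2^p)\rceil$.
\item For the \L ukasiewicz implication, with any coefficients: the numbers $k/q$, for
$0\leq k\leq q$.
\end{enumerate}
In each case, the element of a given rank can be computed with $O(p^2q^2)$ arithmetic
operations, comparisons and evaluations of $T$.
\end{lemma}

\begin{proof}
1. Let $k=\lfloor q\,(\gamma\rightarrow x)\rfloor$. By (\ref{eq:adj}), we have
$T(\gamma,k/q)\leq x$. This number is in $X$, so $T(\gamma,k/q)\leq x^-$. Using
(\ref{eq:adj}) again, we get $k/q\leq(\gamma\rightarrow x^-)$, which implies
(\ref{eq:scale}).

2. The case $\gamma=0$ is clear, so let $\gamma\geq2^{-p}$. If $x^->0$, then
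$x^-\geq(1-1/q)x$, and therefore
$(\gamma\rightarrow_{GG}x^-)\geq(1-1/q)(\gamma\rightarrow_{GG}x)$. If $x^-=0$, then
$x<2^{-p}/q$ and $(\gamma\rightarrow_{GG}x)<1/q$.

3. The map $x\mapsto(\gamma\rightarrow_Lx)$ is $1$-Lipschitz.

The last two lists are given in monotone order, and powers are computed by repeated
squaring. The first list is the union of $q+1$ sorted lists of length $2^p+1$, one for
each $k$. For a number $y$, we count its elements not exceeding $y$ by $q+1$
bisections, with $O(pq)$ operations. In each of the $q+1$ lists, a further bisection
finds the least entry, if there is one, whose count is at least $r$. The smallest of
these entries is the element of rank $r$.
\end{proof}

Given a scale $X$, we associate to the block $(h,i)$ the chain
\begin{equation}\label{eq:families}
F_{(h,i)}=\bigl(\,z\mapsto(\gamma^h_{zi}\rightarrow x)\,\bigr)_{x\in X},
\qquad\text{where }\Gamma_h=[\gamma^h_{zi}].
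\end{equation}

\begin{lemma}\label{lem:nabla}
For the chains (\ref{eq:families}), every policy satisfies
$\rho(\pi)\leq\nabla(\pi)+1/q$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$. There are vectors $x_h$ with
$\Vert Q_h^\pi-\Gamma_h\mi x_h\Vert\leq\nabla(\pi)+\varepsilon$. By (\ref{eq:scale}) and
monotonicity, replacing each component $x$ of $x_h$ by $x^-$ moves $\Gamma_h\mi x_h$ by
at most $1/q$. Hence $\rho(\pi)\leq\nabla(\pi)+\varepsilon+1/q$ for every
$\varepsilon>0$.
\end{proof}

This proof does not require the infimum $\nabla(\pi)$ to be attained. We can now give
our main result.

\begin{theorem}\label{th:main}
Let $T$ be a left-continuous t-norm and let the coefficients of
$\Gamma_1,\dots,\Gamma_H$ be multiples of $2^{-p}$, with $p\geq1$. Let
$\delta,\eta\in(0,1]$ and $\Lambda=\lceil\ln(2nHM^2/\delta)\rceil$. There is a
deterministic learner, given $n,H,p,M,\eta,\delta$, with the following properties.
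\begin{enumerate}
\item In each episode, it plays the controller of some weight vectors $x_1,\dots,x_H$.
\item Its total number of arithmetic operations, comparisons and evaluations of $T$ and
$\rightarrow$ is polynomial in $n,H,p,M$ and $|\Act|$.
\item For every process, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac1M\sum_{t=1}^MC_t\leq\min_\pi\bigl[J(\pi)+(2+\eta)H\,\nabla(\pi)\bigr]
+c_1\sqrt{\frac{n^3H^4(p+\Lambda)\Lambda^3}{\eta M}},
\end{equation}
where $c_1$ is an absolute constant.
\end{enumerate}
For the Goguen implication, it suffices that the non-zero coefficients be at least
$2^{-p}$, and $p+\Lambda$ can be replaced by $\ln p+\Lambda$. For the \L ukasiewicz
implication, the coefficients are arbitrary and $p+\Lambda$ can be replaced by $\Lambda$.
\end{theorem}

\begin{proof}
We apply (Theorem \ref{th:general}) to the chains (\ref{eq:families}), with $d=1$ and a
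policy $\pi$ attaining the minimum in (\ref{eq:main}). By (Lemma \ref{lem:nabla}),
replacing $\rho(\pi)$ by $\nabla(\pi)$ costs at most $(2+\eta)H/q\leq2/M$, which is
absorbed by the last term. For the three scales of (Lemma \ref{lem:scale}), $\ln K$ is
respectively $O(p+\Lambda)$, $O(\ln p+\Lambda)$ and $O(\Lambda)$. This proves the third
statement and its variants.

By (Proposition \ref{prop:chain}), each $u_{(h,i)}$ is a member of $F_{(h,i)}$. Thus
$u_h=\Gamma_h\mi x_h$ for a vector $x_h$ with components in $X$, which is the first
statement. Evaluating a member of a chain amounts to computing one element of $X$ and one
implication. The second statement then follows from (Proposition \ref{prop:chain}) and
(Lemma \ref{lem:scale}).
\end{proof}

For the G\"odel, Goguen and \L ukasiewicz implications with rational data, the learner is
also polynomial in the bit model. Indeed, the weights, the elements of $X$ and the
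tolerances that are used have polynomial size, and a counter is a sum of at most $M$ terms
(\ref{eq:charge}).

\begin{corollary}
Under the hypotheses of (Theorem \ref{th:main}), suppose that there is a single initial
law, and let $0<\varepsilon<1$. With $\widetilde O(n^3H^4p/\varepsilon^3)$ episodes and a
number of operations polynomial in $n,H,p,|\Act|$ and $1/\varepsilon$, one can compute
random weight vectors whose controller $\widehat\pi$ satisfies
\[
\Ex\,J(\widehat\pi)\leq\min_\pi\bigl[J(\pi)+2H\,\nabla(\pi)\bigr]+\varepsilon .
\]
If $\nabla(\pi^*)=0$, then $\widetilde O(n^3H^4p/\varepsilon^2)$ episodes suffice.
\end{corollary}

\begin{proof}
We output the controller of an episode chosen uniformly at random. The controller of
episode $t$ is determined by the past, so $\Ex\,J(\widehat\pi)=\Ex\,\frac1M\sum_tC_t$. Take
$\eta=\varepsilon/2$, $\delta=\varepsilon/4$, and $M$ such that the last term of
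(\ref{eq:main}) is at most $\varepsilon/2$. We may assume that the minimizing policy has
$2H\nabla(\pi)\leq1$, so that $\eta H\nabla(\pi)\leq\varepsilon/4$. The failure of
(\ref{eq:main}) adds at most $\delta$ to the expectation. If $\nabla(\pi^*)=0$, we take
$\eta=1$ instead.
\end{proof}

\section{Limits of learning with fuzzy relational systems}\label{sec:limits}

In this section, we examine which parts of (Theorem \ref{th:main}) can be improved. In
the three propositions below, the learner may be randomized and has unlimited computing
time. The rate $M^{-1/2}$ is already unavoidable for $H=1$ and $\Gamma_1$ the identity
matrix, which is the multi-armed bandit problem \cite{auer}.

We begin with the constant $2$. A loss of this order is familiar for aggregated states, see
the discussion in \cite{dong}.

\begin{proposition}\label{prop:two}
Let $0<\rho\leq1/(2H)$, $\varepsilon>0$ and $M\geq1$. For every left-continuous t-norm and
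every learner, there is a process with a single initial law, $n=1$ and all coefficients
equal to $1$, such that $J(\pi^*)=0$, $\nabla(\pi^*)\leq\rho$ and
$\Ex\,\frac1M\sum_tC_t\geq(2-\varepsilon)H\rho$.
\end{proposition}

\begin{proof}
Each stage has $m$ states, and $s_h$ is drawn uniformly, independently of the past. Each
state has one free action, and its other actions cost $2\rho$. Then $J(\pi^*)=0$ and
$Q_h^{\pi^*}$ takes its values in $\{0,2\rho\}$. Since $(1\rightarrow\rho)=\rho$, we have
$\nabla(\pi^*)\leq\rho$.

Choose the free actions independently and uniformly. A visited state is new with
probability at least $1-M/m$, and the learner then finds its free action with probability
$1/|\Act|$. On average over this choice, each episode costs at least
$2H\rho(1-M/m)(1-1/|\Act|)$. It remains to take $m$ and $|\Act|$ large.
\end{proof}

For fixed $n$, $H$ and accuracy, the number of episodes required by (Theorem
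\ref{th:main}) is $\widetilde O(p)$ for the G\"odel implication, $\widetilde O(\ln p)$ for
the Goguen implication, and independent of $p$ for the \L ukasiewicz implication. When
there are several initial laws, these three behaviours really occur.

\begin{proposition}\label{prop:bits}
Let $M\geq1$. Put $p=2M+2$ for the G\"odel implication, and $p=(M+2)2^M$ for the Goguen
implication. For every learner, there is a process with $H=1$, $n=|\Act|=2$, coefficients
that are multiples of $2^{-p}$ and initial states chosen by an adversary, such that
$\nabla(\pi^*)=0$ and $\Ex\,\frac1M\sum_tC_t\geq J(\pi^*)+1/4$.
\end{proposition}

\begin{proof}
Put $m=2^M$ and $\varepsilon=2^{-M-2}$. For $0\leq l<m$, let $\theta_l=l\varepsilon/m$ in
the G\"odel case and $\theta_l=\varepsilon^{m-l}$ in the Goguen case. These are multiples of
$2^{-p}$. The value $\theta_l\rightarrow\theta_j$ equals $1$ if $l\leq j$, and is at most
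$\varepsilon$ if $l>j$.

The states are $l=1,\dots,m-1$, and the adversary may start from any of them. The two
actions of the state $l$ have the rows $(\theta_l,0)$ and $(0,\theta_{m-l})$. Draw $j$
uniformly in $\{0,\dots,m-1\}$ and put $x=(\theta_j,\theta_{m-1-j})$. The costs are
Bernoulli variables with means $\Gamma_1\mi x$, so $\nabla(\pi^*)=0$. In each state, one
action costs $1$ and the other, the \emph{cheap} one, has mean cost at most $\varepsilon$.
The first action is the cheap one exactly when $j<l$. Thus $J(\pi^*)\leq\varepsilon\leq1/8$.

In episode $t$, the adversary presents the state whose $M$ binary digits are the first $t-1$
digits of $j$, then a one, then zeros. The cheap action is determined by the $t$-th digit of
$j$. If cheap actions always cost $0$, this digit is independent of all that the learner has
seen, and the expected average cost is $1/2$. The actual process can be coupled with this one
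so that they differ with probability at most $M\varepsilon\leq1/8$. Its expected average cost
is therefore at least $3/8$, for some value of $j$.
\end{proof}

The next result separates the two compositions. It rests on the classical tree with one hidden
leaf, see \cite{du,krishnamurthy}.

\begin{proposition}\label{prop:maxT}
Let $M\leq2^{H-1}$. For every t-norm and every learner, there is a deterministic process with
one initial state, two actions and Boolean matrices $\Gamma_h$ with $n=2H$ columns, such that
all the systems $\Gamma_h\mt x=Q_h^{\pi^*}$ are consistent, $J(\pi^*)=0$ and
$\Ex\,\frac1M\sum_tC_t\geq1/2$.
\end{proposition}

\begin{proof}
A state is the list of the previous actions, so that $Z_h=\{0,1\}^h$. Draw a word $\omega$
uniformly in $\{0,1\}^H$. The only cost is paid at the last stage. It is $0$ if the actions
spell $\omega$, and $1$ otherwise. The columns are the pairs $(j,a)$ with $1\leq j\leq H$ and
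$a\in\{0,1\}$. The row $(a_1,\dots,a_h)$ has a $1$ in the column $(j,a)$ exactly when $j\leq h$
and $a_j=a$. Put $x_{(j,a)}=1$ if $a\neq\omega_j$, and $x_{(j,a)}=0$ otherwise. Then
$\Gamma_h\mt x$ is the indicator of the words that are not prefixes of $\omega$, and this is
$Q_h^{\pi^*}$.

The matrices do not depend on $\omega$, and an episode of cost $1$ excludes only one word. So
$\omega$ is played during the $M$ episodes with probability at most $M2^{-H}\leq1/2$.
\end{proof}

Finally, the following example shows the role of chains in (Proposition \ref{prop:chain}).

\begin{example}
Take $H=n=1$ and a state $y$ uniform in $\mathbb F_2^k$. The first action costs $1/2$. The cost
of the second one is the bit $\langle\theta,y\rangle$, flipped with probability $1/4$, where
$\theta\in\mathbb F_2^k$ is unknown. The $K=2^k$ possible functions of expected costs form a
family of breadth at most $k+1$. Indeed, a witness of breadth $r$ gives a matrix
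$[\langle\theta_l,y_j\rangle]$ of order $r$ with zeros on the diagonal and ones elsewhere, whose
rank is between $r-1$ and $k$. Episodes can be simulated from noisy examples of the parity
$\langle\theta,\cdot\rangle$, and each wrong action adds $1/4$ to the expected cost. A learner
achieving (\ref{eq:general}) for these families in time polynomial in $\ln K$ and $M$ would
therefore predict parities from noisy examples in polynomial time. No such algorithm is known,
see \cite{blum}.
\end{example}

\section{Conclusion}

We have shown that the Chebyshev distance of \cite{baaj} controls what can be learned with the
$\min-\rightarrow$ composition when the second member is an unobserved expected cost. For every
left-continuous t-norm and coefficients with $p$ bits, polynomially many episodes and operations
suffice to approach the cost $J(\pi)+2H\nabla(\pi)$ of any policy $\pi$, and the constant $2$ is
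optimal. Neither the discontinuity of the implicator nor the absence of a Chebyshev
approximation is an obstacle.

Three questions remain open. First, we do not claim that the powers of $n$ and $H$ in
(\ref{eq:main}) are optimal; for partitions, the bound of \cite{dong} grows only as $\sqrt n$.
Second, (Proposition \ref{prop:bits}) uses several initial laws, and we do not know whether the
dependence on $p$ can be removed when there is only one. Third, our controllers have one weight
vector per stage. It would be useful to learn, in polynomial time, a single vector shared by all
the stages when a good one exists.

\end{document}
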